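# Second-Order Perception Bounds for Re-noised Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-noised posterior sampling trades distortion for perceptual quality by adding noise to a point estimate and then running a reverse diffusion. Zhang et al. (2026) bound its Wasserstein perception error for strongly log-concave posteriors and Lipschitz score estimates. In this paper, we show that only the bias of the point estimate contributes at first order in the signal-to-noise ratio, while the spread of the posterior contributes at second order. For $\mu$-strongly log-concave posteriors on $\mathbb R^n$, the exact sampler has perception error at most $\rho\delta+(1-\sqrt{1-\rho^2})\sqrt{n/\mu}$, where $\delta$ is the bias and $\rho$ is the known contraction factor. Gaussians attain equality at $\delta=0$ in every dimension and at every noise level. We then remove log-concavity and prove a dimension-free second-order bound, also in relative entropy, under Talagrand's transport inequality alone. This covers multimodal posteriors. Both results allow inexact samplers without a Lipschitz condition, and lower bounds show that both orders are optimal.

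## 1. Introduction

A solver for a Bayesian inverse problem generally cannot minimize distortion and perception error at once (Blau & Michaeli, 2018; Freirich et al., 2021). Diffusion models offer a simple way to move between the two goals. The MAP-RPS method of Zhang et al. (2026) first computes a maximum a posteriori (MAP) estimate. It then re-noises this estimate to a time $t_0$ and runs posterior sampling from there.

The main theorem of Zhang et al. (2026, Theorem 3.5) bounds the resulting perception error by a contraction factor times $\sqrt{2n/\mu}$, plus a score error. It requires a $\mu$-strongly log-concave posterior, and more general posteriors are left open.

Other work gives better estimates when the score is exact. The second stage is then one step of the proximal sampler, which contracts the Wasserstein distance by $\rho=\lambda/(\mu+\lambda)$ at signal-to-noise ratio $\lambda$ (Lee et al., 2021; Chen et al., 2022). For a start at the posterior mean, combining the contraction with Gaussian convolution inequalities (Paulin & Whalley, 2026) gives order $\lambda^{3/2}$. Explicit computations for Gaussian data give order $\lambda^2$ (Perbost et al., 2026). To our knowledge, this last rate has not been proved beyond Gaussians.

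We prove it for all posteriors that satisfy Talagrand's inequality. Our starting point is that, for an arbitrary posterior, the output law has a log-concave density *with respect to the posterior*. The curvature of this density is at most $\lambda^2$ times a conditional covariance. We use this to compare the output with the posterior directly, and obtain two main results.

- For strongly log-concave posteriors, Theorem 3.2 gives the exact worst-case perception error from an unbiased start, for every $n$ and $t_0$. For any other bias it determines the worst case within a factor $\sqrt{9/8}$.
- Without log-concavity, Theorem 3.5 gives the same orders in a bound that depends on the minimum mean squared error (MMSE) instead of the dimension.

These theorems measure the sampler's error along its own trajectory, whereas Zhang et al. measure it under the noised posterior. We show that the second-order rate is false under the latter convention, and we also improve their bound within that convention.

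## 2. Backgrounds

### 2.1. Re-noised posterior sampling

Let $X\in\mathbb R^n$ be a square-integrable signal and $Y$ an observation. The variance-preserving diffusion is $\mathrm dx_t=f(t)x_t\,\mathrm dt+g(t)\,\mathrm dw_t$, where $g^2=-2f=-\frac{\mathrm d}{\mathrm dt}\log\bar\alpha_t$ and $\bar\alpha_0=1$. We write $p_t(\cdot\mid y)$ for its law when $x_0\sim p_{X\mid Y=y}$. Fix $t_0$ with $\bar\alpha:=\bar\alpha_{t_0}\in(0,1)$, and for $\mu>0$ put
$$\lambda=\frac{\bar\alpha}{1-\bar\alpha},\qquad \rho=\frac{\lambda}{\mu+\lambda}.$$
Both decrease with $t_0$, and $\rho=\bar\alpha$ when $\mu=1$.

Stage 1 produces an estimate $X_{\rm init}$, conditionally independent of $X$ given $Y$. Stage 2 sets $x_{t_0}=\sqrt{\bar\alpha}X_{\rm init}+\sqrt{1-\bar\alpha}\,\xi$ with a fresh $\xi\sim\mathcal N(0,I)$, and draws $\hat X$ from a sampler $M(\cdot\mid x_{t_0},Y)$. The exact reverse SDE samples from $p(x_0\mid x_{t_0},Y)$. We define the sampler error by
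$$\varepsilon^2=2\,\mathbb E\,\mathrm{KL}\big(M(\cdot\mid x_{t_0},Y)\,\big\|\,p(x_0\mid x_{t_0},Y)\big).$$
If $M$ solves the reverse SDE with an estimated score $s_\theta$, the usual Girsanov bound is
$$\varepsilon^2\le\int_0^{t_0}g^2(t)\,\mathbb E\|s_\theta(x_t,Y,t)-\nabla\log p_t(x_t\mid Y)\|^2\,\mathrm dt,$$
where $x_t$ follows the sampler.

### 2.2. The distortion-perception tradeoff

Let $X_{\rm MMSE}=\mathbb E[X\mid Y]$ and
$$D=\mathbb E\|X-\hat X\|^2,\qquad D^*=\mathbb E\|X-X_{\rm MMSE}\|^2,\qquad P=W_2(p_X,p_{\hat X}).$$
Since $D-D^*=\mathbb E\|\hat X-X_{\rm MMSE}\|^2$, every estimator satisfies
$$P+\sqrt{D-D^*}\ \ge\ W_2(p_X,p_{X_{\rm MMSE}}).\tag{1}$$
Equality describes the optimal tradeoff (Freirich et al., 2021).

### 2.3. Existing perception bounds

A density $e^{-V}$ is $\mu$-strongly log-concave if $V-\frac\mu2\|\cdot\|^2$ is convex and lower semicontinuous, with the value $+\infty$ allowed. Hypotheses on the posterior are always meant for almost every $y$.

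Zhang et al. (2026) assume such a posterior, a one-sided $L_s$-Lipschitz $s_\theta$, and the regularity conditions of Kwon et al. (2022). For the MAP start, their argument gives
$$P\le\bar\alpha^{-L_s}\sqrt{2n/\mu}+\epsilon_{\rm score}.\tag{2}$$
Here $\epsilon_{\rm score}$ bounds $\int_0^{t_0}g^2\,\bar\alpha_t^{-1/2-L_s}\|s_\theta-\nabla\log p_t\|_{L^2(p_t(\cdot\mid y))}\,\mathrm dt$ for all $y$.

We have corrected the exponents in (2). The printed ones are larger by one, because $f(t)$ is used where Kwon et al. have the Lipschitz constant $|f(t)|$. The correction is needed: for $\mu=1$ the exact score has $L_s=-1$, and Proposition 4.1(b) rules out the printed rate $\bar\alpha^2$.

For the exact sampler, the proximal contraction (Chen et al., 2022, Theorem 1) gives
$$P\le\rho\,\big(\mathbb E\|X-X_{\rm init}\|^2\big)^{1/2}.\tag{3}$$

## 3. Second-order distortion-perception traversal

We first identify the property of Stage 1 that enters our bounds. We then analyze Stage 2, with and without log-concavity. Proofs appear in Appendices B and C.

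### 3.1. Stage 1: The bias of the initialization

Define the bias $\delta\ge0$ by
$$\delta^2=\mathbb E\|X_{\rm init}-X_{\rm MMSE}\|^2=\mathbb E\|X-X_{\rm init}\|^2-D^*.$$
Thus $\delta^2$ is the excess distortion of Stage 1. For the MAP estimate we recall a known bound (Durmus & Moulines, 2019, Proposition 1).

**Lemma 3.1.** *If the posterior is $\mu$-strongly log-concave and $X_{\rm init}=X_{\rm MAP}$, then $\delta^2+D^*\le n/\mu$.*

If such a posterior is symmetric about a point, the MAP start has $\delta=0$. The right side of (3) is $\rho\sqrt{\delta^2+D^*}$, which remains of first order even then.

### 3.2. Stage 2: A sharp bound for strongly log-concave posteriors

**Theorem 3.2.** *If the posterior is $\mu$-strongly log-concave, then for every initialization, sampler and $t_0$,*
$$P\le\rho\,\delta+\min\left\{\big(1-\sqrt{1-\rho^2}\big)\sqrt{\frac n\mu},\ \ \frac43\rho^2\sqrt{D^*}\right\}+\frac{\varepsilon}{\sqrt{\mu+\lambda}}.\tag{4}$$
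*If $\varepsilon=0$, then also*
$$P^2\le\frac98\left[\rho^2\delta^2+\big(1-\sqrt{1-\rho^2}\big)^2\,\frac n\mu\right].\tag{5}$$

As $\rho\to0$, we have $1-\sqrt{1-\rho^2}\sim\rho^2/2$. For example, take $\mu=1$, $\bar\alpha=0.1$, an exact score and a symmetric posterior. Then (2) gives $0.14\sqrt n$, the worst case of (3) is $0.1\sqrt n$, and (4) gives $0.005\sqrt n$. The bracket in (5) is the exact value of $P^2$ for a Gaussian.

The distortion of Stage 2 obeys a complementary bound.

**Corollary 3.3.** *If the posterior is $\mu$-strongly log-concave and $X_{\rm init}=X_{\rm MAP}$, then*
$$\sqrt{D-D^*}\le\delta+\sqrt{(1-\rho^2)\,n/\mu}+\frac{\varepsilon}{\sqrt{\mu+\lambda}},$$
*and therefore*
$$P+\sqrt{D-D^*}\le\sqrt{n/\mu}+(1+\rho)\delta+\frac{2\varepsilon}{\sqrt{\mu+\lambda}}.$$

The right side of (1) equals $\sqrt{n/\mu}$ in the Gaussian example of Section 4. Hence, on symmetric $\mu$-strongly log-concave posteriors, exact MAP-RPS minimizes the worst case of $P+\sqrt{D-D^*}$ over all estimators, at every $t_0$.

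### 3.3. Stage 2 beyond log-concavity

**Definition 3.4.** A probability measure $\pi$ with finite second moment satisfies Talagrand's inequality $\mathrm T_2(\mu)$ if $W_2^2(\nu,\pi)\le\frac2\mu\mathrm{KL}(\nu\|\pi)$ for every probability measure $\nu$.

This condition follows from a log-Sobolev inequality, and in particular from $\mu$-strong log-concavity (Otto & Villani, 2000). It passes to Lipschitz images, so $\pi$ need not have a density.

It also allows several modes. Consider a finite Gaussian mixture prior with a common covariance, observed linearly in Gaussian noise. The posterior is again such a mixture, and neither its component covariance nor the differences of its means depend on $y$. By Chen et al. (2021), it satisfies $\mathrm T_2(\mu)$ with one $\mu>0$ for all $y$.

**Theorem 3.5.** *If the posterior satisfies $\mathrm T_2(\mu)$, then for every initialization, sampler and $t_0$,*
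$$P\le\sqrt{\frac2\mu\,\mathbb E\,\mathrm{KL}\big(p_{\hat X\mid Y}\,\|\,p_{X\mid Y}\big)}\ \le\ 4\,\frac\lambda\mu\,\delta+18\Big(\frac\lambda\mu\Big)^2\sqrt{D^*}+\frac\varepsilon{\sqrt\mu}.\tag{6}$$
*Moreover,*
$$P\le8\rho\,\delta+72\rho^2\sqrt{n/\mu}+\varepsilon/\sqrt\mu.\tag{7}$$

The dimension does not appear in (6). No hypothesis is made on the denoising distributions $p(x_0\mid x_t,y)$ or on the regularity of the score.

### 3.4. Score errors measured under the noised posterior

Under the original hypotheses, a shorter moment-matching argument gives a smaller improvement.

**Proposition 3.6.** *Under the hypotheses of (2), every initialization satisfies*
$$P\le\bar\alpha^{-L_s}\sqrt{\delta^2+\rho D^*}+\epsilon_{\rm score}.$$

For the MAP start, Lemma 3.1 shows that the first term is smaller than that of (2) by a factor of at least $\sqrt2$. When $\delta=0$, the factor is at least $\sqrt{2/\rho}$.

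### 3.5. Bounds in latent space

Suppose, as in Zhang et al. (2026), that an $L_{\mathcal D}$-Lipschitz decoder maps the latent posterior to the data posterior. Decoding a coupling multiplies its $L^2$ cost by at most $L_{\mathcal D}$. The perception bounds (4), (6) and (7) therefore hold for the decoded output, multiplied by $L_{\mathcal D}$, with all hypotheses and quantities taken in latent space.

## 4. Lower bounds

In the following examples $Y$ is independent of $X$, so the posterior equals $p_X$. They are verified in Appendix D.

**Proposition 4.1.**

*(a) If $X\sim\mathcal N(0,I/\mu)$, $X_{\rm init}$ is constant and $\varepsilon=0$, then*
$$P^2=\rho^2\delta^2+(1-\sqrt{1-\rho^2})^2n/\mu.$$

*(b) Fix $\mu$ and $t_0$. With the MAP start and $\varepsilon=0$, the supremum of $P$ over $\mu$-strongly log-concave posteriors is $(1-o(1))\rho\sqrt{n/\mu}$ as $n\to\infty$.*

*(c) Fix $\bar\alpha\le3/4$, and let $X\sim\mathcal N(0,I)$ and $X_{\rm init}=0$. There are $2$-Lipschitz score estimates with $L_s=0$ and $\|s_\theta-\nabla\log p_t\|_{L^2(p_t)}\le\sqrt2$ for all $t$, for which $P\ge(\bar\alpha/4-o(1))\sqrt n$.*

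Part (a) shows that the coefficients $\rho$ and $1-\sqrt{1-\rho^2}$ in (4), and both exponents in (6), are optimal. Part (b) shows that the bias term is needed even for the MAP start. Part (c) shows that our theorems fail if $\varepsilon$ is replaced by a dimension-free multiple of $\epsilon_{\rm score}$.

## 5. Conclusion

Re-noised posterior sampling removes the bias of its initialization at first order and restores the spread of the posterior at second order. This holds under Talagrand's inequality, and with optimal constants under strong log-concavity. At high noise levels, the leading term of the perception bound is therefore set by the excess distortion of Stage 1.

**Limitations and future work.** The constants in Theorem 3.5 are not optimized, and $\mu$ can be very small for well-separated modes. For multimodal posteriors the MAP estimate may have a large bias, so a direct estimate of the posterior mean is a better match for our bounds. We do not know whether the minimum in (4) can be replaced by $(1-\sqrt{1-\rho^2})\sqrt{D^*}$.

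# Appendix

Appendix A credits related results and techniques. Appendix B treats strongly log-concave posteriors, Appendix C treats posteriors satisfying Talagrand's inequality, and Appendix D verifies the lower bounds.

## A. More related works

Re-noising an existing estimate goes back to Meng et al. (2022) and Chung et al. (2022). Oberdörster (2026) records that the exact noising-denoising kernel is the proximal sampler, and studies its mixing in total variation. Anand et al. (2026, Theorem 2.1) bound the relative entropy after re-noising by a multiple of $\lambda$. Under $\mathrm T_2$, our bound (6) gives order $\lambda^4$ for the exact sampler from an unbiased start.

For Gaussian data, the different decay rates of mean and covariance errors appear in Chen et al. (2022, Section 4.4), Hurault et al. (2026, Proposition 6) and Perbost et al. (2026, Lemma C.4). The gain from matching means before Gaussian smoothing is studied by Chen & Niles-Weed (2020) and Paulin & Whalley (2026). Proposition 3.6 is an application of that idea.

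Lemma B.1 pairs the Brascamp–Lieb and Cramér–Rao inequalities, as Chewi & Pooladian (2023) do for entropic potentials. Lemma B.2 keeps the trace term in the Wasserstein dissipation, following Bolley et al. (2012). We evaluate this term along a generalized geodesic (Ambrosio et al., 2008) based at the Gaussian, where Caffarelli's theorem yields the exact constant.

## B. Theoretical analysis for strongly log-concave posteriors

### B.1. Conventions and lemmas

For random vectors, write $\mathrm{cov}(A,B)=\mathbb E\langle A-\mathbb EA,B-\mathbb EB\rangle$ and $\mathrm{var}(A)=\mathrm{cov}(A,A)$. The covariance matrix is denoted by $\mathrm{Cov}$. We use four standard facts.

- **(F1)** An $a$-strongly log-concave measure has covariance at most $I/a$ (Brascamp & Lieb, 1976) and satisfies $\mathrm T_2(a)$ (Otto & Villani, 2000).
- **(F2)** $\mathrm T_2(a)$ implies $\mathrm{var}(F)\le a^{-1}\mathbb E\|\nabla F\|_{\rm F}^2$ for smooth Lipschitz maps $F$ (Otto & Villani, 2000; Bobkov et al., 2001). For Gaussian measures this holds for all Lipschitz $F$.
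- **(F3)** Let $\varphi$ be the standard Gaussian density and $e^{-V}$ a $1$-strongly log-concave density. The Brenier map $B$ from $\varphi$ to $e^{-V}$ is a $1$-Lipschitz gradient of a convex function (Caffarelli, 2000; Fathi et al., 2020). It satisfies $\varphi=e^{-V(B)}\det\nabla B$ almost everywhere (McCann, 1997).
- **(F4)** If $F$ is an $L$-Lipschitz gradient of a convex function, then $\mathrm{var}(F(A))\le L\,\mathrm{cov}(F(A),A)$ and $\mathrm{var}(F(A))\le L^2\mathrm{var}(A)$. These are co-coercivity and the Lipschitz bound, applied to two independent copies of $A$.

**Reduction.** We condition on $(Y,X_{\rm init})$. Let $\pi$ be the posterior, with mean $m$, covariance $\Sigma$ and $S=\operatorname{tr}\Sigma$, and let $\nu$ be the conditional law of $\hat X$. From now on, $\delta$ and $\varepsilon$ denote their conditional versions. It suffices to prove each upper bound for the pair $(\nu,\pi)$, with $S$ in place of $D^*$. The stated bounds then follow from joint convexity of $W_2^2$ and KL, Minkowski's inequality, and $\mathbb ES=D^*$.

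The change of variables $x\mapsto\sqrt\mu(x-X_{\rm init})$ replaces $\lambda$ by $\lambda/\mu$ and preserves $\rho$ and $\varepsilon$. We may thus assume
$$\mu=1,\qquad X_{\rm init}=0,\qquad\delta=\|m\|.$$
Put $\kappa=1+\lambda$ and $r=\sqrt{1-\rho^2}$, so that $r^2=(1+2\lambda)/\kappa^2$.

Let $Z=\sqrt\lambda\,\xi$. By Bayes' rule, the exact sampler draws $X'\sim\pi_Z$, where
$$\pi_z(\mathrm dx)=e^{\langle z,x\rangle-\lambda\|x\|^2/2-\Lambda(z)}\,\pi(\mathrm dx).$$
The normalizer $\Lambda$ is smooth and convex. Its gradient $m_z$ and Hessian $\Sigma_z$ are the mean and covariance of $\pi_z$. Jensen's inequality gives
$$\Lambda(z)\ge\langle z,m\rangle-\tfrac\lambda2(S+\delta^2).\tag{8}$$
The density $\mathrm d\pi_z/\mathrm d\pi$ is a decreasing function of $\|x-z/\lambda\|$. Hence $\mathbb E_{\pi_z}\|x-z/\lambda\|^2\le\mathbb E_\pi\|x-z/\lambda\|^2$, and $m_z,\Sigma_z$ grow at most polynomially. Together with (8), this justifies all integrations by parts in $z$ below.

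Let $Q$ be the law of $X'$. The first lemma needs no assumption on $\pi$ beyond a second moment.

**Lemma B.1.** *For $x\in\mathbb R^n$, let $\eta_x(\mathrm dz)\propto e^{\langle z,x\rangle-\|z\|^2/(2\lambda)-\Lambda(z)}\mathrm dz$ and $\bar\Sigma(x)=\mathbb E_{\eta_x}\Sigma_z$. Then $Q=e^{-\psi}\pi$ for a smooth function $\psi$ with*
$$0\preceq\nabla^2\psi\preceq\lambda^2\bar\Sigma\,(I+\lambda\bar\Sigma)^{-1},\qquad\mathbb E\nabla\psi(X')=\lambda\,\mathbb EX'.$$
*In particular, $\nabla^2\psi\preceq\lambda I$ and $\nabla^2\psi\preceq\lambda^2\bar\Sigma$.*

*Proof.* Averaging $\mathrm d\pi_z/\mathrm d\pi$ over $Z\sim\mathcal N(0,\lambda I)$ gives
$$\psi(x)=\tfrac\lambda2\|x\|^2-\log\int e^{\langle z,x\rangle-\|z\|^2/(2\lambda)-\Lambda(z)}\,\mathrm dz+\text{const}.$$
Therefore $\nabla\psi(x)=\lambda x-\mathbb E_{\eta_x}z$ and $\nabla^2\psi(x)=\lambda I-\mathrm{Cov}(\eta_x)$. The measure $\eta_x$ is the law of $Z$ given $X'=x$, and $\mathbb EZ=0$. This proves the identity for the mean.

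Write $\eta_x=e^{-\Phi}$, so that $\nabla^2\Phi=I/\lambda+\Sigma_z$. By (F1), $\mathrm{Cov}(\eta_x)\preceq\lambda I$. Integration by parts under $\eta_x$ gives
$$\mathbb E\nabla\Phi=0,\qquad\mathbb E[\nabla\Phi\,z^\top]=I,\qquad\mathbb E[\nabla\Phi\nabla\Phi^\top]=I/\lambda+\bar\Sigma(x).$$
The covariance of $(z,\nabla\Phi)$ is positive semidefinite, so its Schur complement gives $\mathrm{Cov}(\eta_x)\succeq(I/\lambda+\bar\Sigma(x))^{-1}$. Subtracting from $\lambda I$ finishes the proof. ∎

The next lemma compares a strongly log-concave measure with a log-concave reweighting of it.

**Lemma B.2.** *Let $\pi=e^{-V}$ be $1$-strongly log-concave. Let $Q=e^{-\psi}\pi$ be a probability measure, with $\psi$ convex and $\nabla\psi$ Lipschitz. There is a coupling $X\sim\pi$, $X'\sim Q$ for which $U=X-X'$, $p=\|\mathbb EU\|$ and $q=\mathrm{var}(U)^{1/2}$ satisfy $q<\sqrt n$ and*
$$p^2+q^2+\frac{q^2}{1-q/\sqrt n}\le\mathbb E\langle\nabla\psi(X'),U\rangle.$$

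*Proof.* Set $V_0=V$ and $V_1=V+\psi$. Let $B_i$ be the map in (F3) for $e^{-V_i}$, and let $J_i=\nabla B_i$. Almost everywhere, $J_i$ is symmetric and $0\prec J_i\preceq I$. We evaluate all these maps at one standard Gaussian vector, and take $X=B_0$ and $X'=B_1$.

Log-concave densities have finite entropy, and $\psi$ grows at most quadratically. Thus every $V_i(B_j)$ is integrable, and by (F3) so is $\log\det J_i$.

For $t\in(0,1)$, let $B_t=(1-t)B_0+tB_1$ and $J_t=\nabla B_t$. As the gradient of a convex function, $B_t$ is injective on the set where $J_t\succ0$. The area formula gives $\int e^{-V_i(B_t)}\det J_t\le1$. By (F3) and Jensen's inequality,
$$\mathbb E\log\frac{\det J_t}{\det J_i}\le\mathbb E\big[V_i(B_t)-V_i(B_i)\big].$$
Add this inequality for $i=0$ at time $t$ to the one for $i=1$ at time $1-t$. Strong convexity of $V$ yields
$$t(1-t)\,\mathbb E\|U\|^2+\mathbb E\log\frac{\det J_t\det J_{1-t}}{\det J_0\det J_1}\le\mathbb E\big[\psi(X'+tU)-\psi(X')\big].$$
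The logarithm is nonnegative by concavity of $\log\det$. Divide by $t$ and let $t\downarrow0$. With $\Delta=J_0-J_1$, Fatou's lemma gives
$$p^2+q^2+\mathbb E\operatorname{tr}(\Delta J_0^{-1}\Delta J_1^{-1})\le\mathbb E\langle\nabla\psi(X'),U\rangle.\tag{9}$$

It remains to bound the trace. Since $J_i^{-1}\succeq I$, we have $\operatorname{tr}\big(\Delta(J_0^{-1}-I)\Delta(J_1^{-1}-I)\big)\ge0$. Expanding gives
$$\operatorname{tr}(\Delta J_0^{-1}\Delta J_1^{-1})\ge\operatorname{tr}\big(\Delta^2(J_0^{-1}+J_1^{-1}-I)\big).$$
Work in an orthonormal eigenbasis of $\Delta$, with eigenvalues $d_k$. The entries $(J_0)_{kk}$ and $(J_1)_{kk}$ lie in $(0,1]$ and differ by $d_k$, so the smaller one is at most $1-|d_k|$. Also $(J_i^{-1})_{kk}\ge1/(J_i)_{kk}$. Hence
$$\operatorname{tr}(\Delta J_0^{-1}\Delta J_1^{-1})\ge\sum_k\frac{d_k^2}{1-|d_k|}=\sum_k\phi(d_k^2),\qquad\phi(u):=\sum_{j\ge2}u^{j/2}.$$
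The function $\phi$ is convex and increasing on $[0,1)$. By (F2), $q^2\le\mathbb E\sum_kd_k^2<n$. Jensen's inequality therefore bounds the expected trace in (9) from below by $n\phi(q^2/n)=q^2/(1-q/\sqrt n)$. ∎

**Lemma B.3.** *Let $p,q,p_0,q_0\ge0$ and $\theta\in[\frac12,2]$ satisfy $p(p-p_0)+\theta q(q-q_0)\le0$. Then*
$$\sqrt{p^2+q^2}\le p_0+q_0\qquad\text{and}\qquad p^2+q^2\le\tfrac98(p_0^2+q_0^2).$$

*Proof.* We may write $(p,q)=R(c,s)$ with $R>0$ and $c^2+s^2=1$. Let $N=c^2+\theta s^2$. The hypothesis says $RN\le cp_0+\theta sq_0$. The first claim follows from $N\ge(1+c^2)/2\ge c$ and $N/\theta\ge(1+s^2)/2\ge s$.

Next, $(c^2+\theta^2s^2)+\theta=(1+\theta)N$. The arithmetic-geometric mean inequality gives $c^2+\theta^2s^2\le\frac{(1+\theta)^2}{4\theta}N^2\le\frac98N^2$. Cauchy–Schwarz proves the second claim. ∎

### B.2. Proof of Theorem 3.2

Each $\pi_z$ is $\kappa$-strongly log-concave. By (F1) and convexity of $W_2^2$,
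$$W_2(\nu,Q)\le\varepsilon/\sqrt\kappa.\tag{10}$$
It remains to bound $W_2(Q,\pi)$.

By (F1), $\Sigma_z\preceq I/\kappa$. Lemma B.1 then gives
$$0\preceq\nabla^2\psi\preceq bI,\qquad b=\frac{\lambda^2}{1+2\lambda}=\frac{\rho^2}{1-\rho^2}.$$
The law of total variance and (F2) for $Z$ give
$$\mathrm{var}(X')=\mathbb E\operatorname{tr}\Sigma_Z+\mathrm{var}(m_Z)\le\frac n\kappa+\frac{n\lambda}{\kappa^2}=nr^2.$$
By (F4), $\gamma:=\mathrm{var}(\nabla\psi(X'))^{1/2}$ satisfies $\gamma\le br\sqrt n=(r^{-1}-r)\sqrt n$.

Take the coupling of Lemma B.2, so that $W_2^2(Q,\pi)\le p^2+q^2$. Lemma B.1 gives $\mathbb E\nabla\psi(X')=\lambda(m-\mathbb EU)$, and hence $\langle\mathbb E\nabla\psi(X'),\mathbb EU\rangle\le\lambda\delta p-\lambda p^2$. With $p_0=\rho\delta$, we obtain
$$\kappa\,p(p-p_0)+q^2+\frac{q^2}{1-q/\sqrt n}\le\mathrm{cov}(\nabla\psi(X'),U).\tag{11}$$

**The first entry of the minimum.** Let $v=1-q/\sqrt n$ and $q_0=(1-r)\sqrt n$. The two terms in $q$ on the left of (11) sum to $q\sqrt n\,(v^{-1}-v)$. The right side is at most $\gamma q\le q\sqrt n\,(r^{-1}-r)$. Since $\sqrt n(r-v)=q-q_0$, it follows that
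$$\kappa\,p(p-p_0)+\Big(1+\frac1{vr}\Big)q(q-q_0)\le0.$$
We have $v\le r$ exactly when $q\ge q_0$. Replacing $v$ by $r$ therefore does not increase the left side. So the hypothesis of Lemma B.3 holds with
$$\theta=\frac{1+r^{-2}}\kappa=1-\rho+\frac1{1+\rho}\in[\tfrac12,2].$$
This proves $W_2(Q,\pi)\le\rho\delta+(1-r)\sqrt n$, and also (5).

**The second entry of the minimum.** If $\rho\ge3/4$, the contraction (3) gives $W_2(Q,\pi)\le\rho\delta+\rho\sqrt S\le\rho\delta+\frac43\rho^2\sqrt S$.

Now let $\rho\le3/4$. Cauchy–Schwarz and (F4) give
$$\mathrm{cov}(\nabla\psi(X'),X-X')\le\min\{\gamma q,\ \gamma\sqrt S-\gamma^2/b\}\le b\sqrt S\,q.$$
For the last step, use the first entry if $\gamma\le b\sqrt S$ and the second otherwise. Then (11) implies
$$\kappa p(p-p_0)+2q\big(q-b\sqrt S/2\big)\le0.$$
Apply Lemma B.3 with $\theta=2/\kappa=2(1-\rho)\in[\frac12,2]$. Since $b/2\le\frac87\rho^2$, the claim follows. ∎

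### B.3. Proofs of Lemma 3.1 and Corollary 3.3

Here $V$ is minimized at $0$. So is the convex function $\tilde V=V-\|\cdot\|^2/2$, and thus $\tilde V(tx)\le\tilde V(x)$ for $t\in(0,1)$. Substituting $x\mapsto tx$ in the normalizing integral of $\pi_z$ gives
$$1\ge t^n\,\mathbb E_{\pi_z}\exp\big(\tfrac\kappa2(1-t^2)\|x\|^2-(1-t)\langle z,x\rangle\big).$$
Take logarithms, apply Jensen's inequality, divide by $1-t$ and let $t\uparrow1$. This yields
$$\kappa\,\mathbb E_{\pi_z}\|x\|^2\le n+\langle z,m_z\rangle.$$
The same argument with $\lambda=0$ and $z=0$ gives Lemma 3.1.

Gaussian integration by parts gives $\mathbb E\langle Z,m_Z\rangle=\lambda\mathbb E\operatorname{tr}\Sigma_Z\le n\rho$. Hence $\mathbb E\|X'\|^2\le n(1+\rho)/\kappa=nr^2$. By (10),
$$(\mathbb E_\nu\|x-m\|^2)^{1/2}\le\delta+r\sqrt n+\varepsilon/\sqrt\kappa.$$
This is the first claim of the corollary. Adding (4) gives the second. ∎

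### B.4. Proof of Proposition 3.6

We use the original coordinates. Let $q_{t_0}$ be the conditional law of the re-noised start. Theorem 1 of Kwon et al. (2022), with integrating factor $\exp\int_0^t(|f|+L_sg^2)=\bar\alpha_t^{-1/2-L_s}$, gives
$$W_2(\nu,\pi)\le\bar\alpha^{-1/2-L_s}W_2(p_{t_0},q_{t_0})+\epsilon_{\rm score}.$$
Let $A=X-m+\xi/\sqrt\lambda$, with $X\sim\pi$ independent of $\xi$. Separating the means gives
$$W_2^2(p_{t_0},q_{t_0})=\bar\alpha\big[\delta^2+W_2^2(p_A,\mathcal N(0,I/\lambda))\big].$$
Put $F(a)=\mathbb E[X-m\mid A=a]$. By Tweedie's formula, the log-density of $p_A$ relative to $\mathcal N(0,I/\lambda)$ has gradient $\lambda F$. The Gaussian Talagrand and log-Sobolev inequalities thus bound the last $W_2^2$ by $\mathbb E\|F(A)\|^2=\mathrm{var}(F(A))$.

By (F1), $\nabla F(a)=\lambda\,\mathrm{Cov}(X\mid A=a)$ lies between $0$ and $\rho I$. Then (F4) gives $\mathrm{var}(F(A))\le\rho\,\mathrm{cov}(F(A),A)=\rho\,\mathrm{cov}(X,A)=\rho S$. ∎

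## C. Theoretical analysis beyond log-concavity

We keep the reduction of Appendix B.1 and assume only that $\pi$ satisfies $\mathrm T_2(1)$. By (F2), $\Sigma\preceq I$. Put $K=\sqrt{2\mathrm{KL}(\nu\|\pi)}$, so that $W_2(\nu,\pi)\le K$.

### C.1. Proof of the bound (6) in Theorem 3.5

**Step 1: Large $\lambda$.** If $X\sim\pi$ is independent of $Z$, then $\pi_z$ is the law of $X$ given $\lambda X+Z=z$. The chain rule and convexity of KL give
$$K^2\le\varepsilon^2+2\,\mathrm{KL}(p_Z\|p_{\lambda X+Z})\le\varepsilon^2+\lambda(\delta^2+S).$$
In particular, $K$ is finite and $\nu$ has a second moment. If $\lambda\ge4/25$, then $\sqrt\lambda\le\min\{4\lambda,18\lambda^2\}$, and (6) follows. From now on, assume $\lambda\le4/25$.

**Step 2: Reduction to the Hessian of $\psi$.** Let $H=\nabla^2\psi$, $\Gamma^2=\mathbb E_\pi\|\nabla\psi\|^2$ and $h^2=\mathbb E_\pi\|H\|_{\rm F}^2$. Jensen's inequality gives $\mathbb E_\pi\psi\ge0$. Convexity of $\psi$, applied under an optimal coupling, gives $\mathbb E_\nu\psi\ge\mathbb E_\pi\psi-\Gamma W_2(\nu,\pi)\ge-\Gamma K$. Also $2\mathrm{KL}(\nu\|Q)\le\varepsilon^2$ by convexity of KL. Therefore
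$$K^2=2\,\mathrm{KL}(\nu\|Q)-2\,\mathbb E_\nu\psi\le\varepsilon^2+2\Gamma K,$$
and so $K\le2\Gamma+\varepsilon$. Applied to the exact sampler, this gives $W_2(Q,\pi)\le2\Gamma$.

By Lemma B.1, the map $x\mapsto\lambda x-\nabla\psi(x)$ is $\lambda$-Lipschitz and has mean zero under $Q$. Hence
$$\|\mathbb E_\pi\nabla\psi\|\le\lambda\delta+\lambda W_2(Q,\pi)\le\lambda\delta+2\lambda\Gamma.$$
By (F2), $\Gamma\le\|\mathbb E_\pi\nabla\psi\|+h$. We conclude that
$$K\le\varepsilon+\frac{2(\lambda\delta+h)}{1-2\lambda}.\tag{12}$$

**Step 3: The measures $\pi_z$ are close to $\pi$ on average.** In this step and the next, $\mathbb E$ refers to $x\sim\pi$ and $z\sim\eta_x$. Let $w^2=\mathbb E\,W_2^2(\pi_z,\pi)$. This is finite, because the mean of $\eta_x$ is Lipschitz in $x$ and its covariance is bounded.

Write $u_z=m_z-m$. By (8),
$$\begin{aligned}\mathrm{KL}(\pi_z\|\pi)&=\langle z,m_z\rangle-\tfrac\lambda2\big(\operatorname{tr}\Sigma_z+\|m_z\|^2\big)-\Lambda(z)\\&\le\langle z,u_z\rangle+\tfrac\lambda2\big(S-\operatorname{tr}\Sigma_z-2\langle m,u_z\rangle-\|u_z\|^2\big).\end{aligned}$$
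The potential of $\eta_x$ has gradient $z/\lambda-x+m_z$, and $\operatorname{div}u_z=\operatorname{tr}\Sigma_z$. Integration by parts gives
$$\mathbb E\langle z,u_z\rangle=\lambda\,\mathbb E\big[\operatorname{tr}\Sigma_z+\langle x-m-u_z,u_z\rangle\big].$$
Combining these two displays with $\mathrm T_2(1)$, we get
$$\begin{aligned}w^2&\le\lambda\,\mathbb E\big[S+\operatorname{tr}\Sigma_z+2\langle x-2m,u_z\rangle-3\|u_z\|^2\big]\\&\le\lambda\big[S+\mathbb E\operatorname{tr}\Sigma_z+\tfrac13(S+\delta^2)\big].\end{aligned}$$
The last line uses $2\langle a,u\rangle-3\|u\|^2\le\|a\|^2/3$ and $\mathbb E\|x-2m\|^2=S+\delta^2$.

Since $(\operatorname{tr}\Sigma_z)^{1/2}\le\sqrt S+W_2(\pi_z,\pi)$, we have $\mathbb E\operatorname{tr}\Sigma_z\le(\sqrt S+w)^2$. Thus $w\le\sqrt\lambda\,\big[w+\sqrt{(7S+\delta^2)/3}\big]$. As $\sqrt\lambda\le2/5$, this gives
$$w\le\tfrac53\sqrt\lambda\,\sqrt{(7S+\delta^2)/3}\le\sqrt\lambda\,\big(2.55\sqrt S+\delta\big).\tag{13}$$

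**Step 4: Bounding the Hessian.** We use both upper bounds of Lemma B.1. From $0\preceq H\preceq\lambda^2\bar\Sigma$,
$$h^2\le\lambda^2\,\mathbb E\operatorname{tr}\big(H(x)\Sigma_z\big).$$
Fix $x$ and $z$, couple $\pi_z$ and $\pi$ optimally, and apply $H(x)^{1/2}$ to the two centered vectors. Since $H\preceq\lambda I$, the triangle inequality in $L^2$ gives
$$\big(\operatorname{tr}H(x)\Sigma_z\big)^{1/2}\le\big(\operatorname{tr}H(x)\Sigma\big)^{1/2}+\sqrt\lambda\,W_2(\pi_z,\pi).$$
Moreover, $\mathbb E\operatorname{tr}H(x)\Sigma\le h\|\Sigma\|_{\rm F}\le h\sqrt S$, because $\Sigma\preceq I$. Therefore
$$h\le\lambda\big(h\sqrt S\big)^{1/2}+\lambda^{3/2}w\le\tfrac12h+\tfrac12\lambda^2\sqrt S+\lambda^{3/2}w.$$
By (13), $h\le\lambda^2(6.1\sqrt S+2\delta)$. Inserting this into (12) and using $\lambda\le0.16$, we obtain
$$K\le\varepsilon+\frac{2}{0.68}\big(1.32\,\lambda\delta+6.1\,\lambda^2\sqrt S\big)\le\varepsilon+4\lambda\delta+18\lambda^2\sqrt S.\qquad∎$$

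### C.2. Proof of the bound (7) in Theorem 3.5

If $\lambda\le1$, use (6) with $\lambda\le2\rho$ and $S\le n$.

Let $\lambda\ge1$, and let $\nu_z$ be the sampler's output law given $Z=z$. Put $a^2=\mathbb E_\pi\|x-z/\lambda\|^2$ and $c^2=\mathbb E_{\nu_z}\|x-z/\lambda\|^2$. Since $\pi_z\propto e^{-\lambda\|x-z/\lambda\|^2/2}\pi$, Jensen's inequality for the normalizer gives
$$\mathrm{KL}(\nu_z\|\pi)\le\mathrm{KL}(\nu_z\|\pi_z)+\tfrac\lambda2(a^2-c^2).$$
If $c\ge a$, then $\mathrm T_2(1)$ gives $W_2^2(\nu_z,\pi)\le2\mathrm{KL}(\nu_z\|\pi_z)$. Otherwise $W_2(\nu_z,\pi)\le a+c\le2a$. Averaging over $Z$ yields
$$W_2^2(\nu,\pi)\le\varepsilon^2+4(\delta^2+S+n/\lambda)\le\varepsilon^2+4\delta^2+8n.$$
Since $\rho\ge1/2$, this implies (7). ∎

## D. Proof of Proposition 4.1

We again normalize $\mu=1$.

**(a)** For $\pi=\mathcal N(m,I)$, we have $\pi_z=\mathcal N((m+z)/\kappa,I/\kappa)$. Hence $Q=\mathcal N((1-\rho)m,r^2I)$, and $W_2^2(Q,\pi)=\rho^2\delta^2+(1-r)^2n$.

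**(b)** The upper bound follows from (3) and Lemma 3.1. For the lower bound, let $a=(n-n^{2/3})^{1/2}$. On $\mathbb R\times\mathbb R^{n-1}$, define
$$\pi^c(t,u)\propto\exp\big(-\tfrac12t^2-\tfrac12\|u\|^2-(c\|u\|-at)_+\big).$$
This density is $1$-strongly log-concave and has its mode at $0$.

Fix $n$ and let $c\to\infty$. The substitution $v=cu$ and dominated convergence show that $\pi^c$ converges weakly to a law $\sigma$ on the first axis, with
$$\sigma(\mathrm dt)\propto e^{-(t-a)^2/2}\,\omega(t)\,\mathrm dt,\qquad\omega(t)=\mathbb E\min\{1,e^{R-at}\},\quad R\sim\mathrm{Gamma}(n-1,1).$$
The weights defining $\pi_z$ are bounded and continuous in $x$, so the output laws also converge weakly. By lower semicontinuity of $W_2$, it suffices to prove the lower bound for $\sigma$ started at $0$.

Let $G\sim\mathcal N(a,1)$ be independent of $R$. The variable $R-aG$ has mean $n^{2/3}-1$ and variance at most $2n$. Chebyshev's inequality gives $\mathbb E\omega(G)\to1$ as $n\to\infty$. Also
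$$|\mathbb E(G-a)\omega(G)|=|\mathbb E(G-a)(1-\omega(G))|\le(1-\mathbb E\omega(G))^{1/2}.$$
So $\sigma$ has mean $a+o(1)$.

The measure $\sigma_z$ is $\mathcal N((a+z)/\kappa,1/\kappa)$ reweighted by the nonincreasing function $\omega$. Its mean is therefore at most $(a+z)/\kappa$, and the output has mean at most $(1-\rho)a$. The two means differ by at least $\rho a-o(1)$, which proves (b).

Mollifying $(c\|u\|-at)_+$ changes the mode and the measure arbitrarily little. The same semicontinuity argument thus gives (b) for smooth positive densities as well.

**(c)** The true score is $-x$ at all times. Let
$$s_\theta(x)=-k(\|x\|^2/n)\,x,\qquad k(R)=\min\{2,\max\{1,R^{-1/2}\}\}.$$
This is a $2$-Lipschitz gradient of a concave radial function, so we may take $L_s=0$. Its error is at most $(\sqrt n-\|x\|)_+\le|n-\|x\|^2|/\sqrt n$. The last expression has second moment $2$ under $\mathcal N(0,I)$.

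In the time variable $\tau=\log(\bar\alpha_t/\bar\alpha)\in[0,\log(1/\bar\alpha)]$, the sampler solves $\mathrm dx=(x/2+s_\theta(x))\,\mathrm d\tau+\mathrm dw$. By Itô's formula, $R=\|x\|^2/n$ has the Lipschitz drift $1+R-2Rk(R)$ and a martingale part of variance $O(1/n)$. By Gronwall's inequality, $R$ converges in $L^2$ to the solution $\bar R$ of the corresponding ODE, with $\bar R(0)=1-\bar\alpha$.

On $[1/4,1]$ the drift equals $(1-\sqrt R)^2$, which lies in $[0,(1-R)^2]$. Thus $\bar R$ stays in $[1/4,1)$ and $\frac{\mathrm d}{\mathrm d\tau}(1-\bar R)^{-1}\le1$. At the final time,
$$1-\bar R\ge\big(1/\bar\alpha+\log(1/\bar\alpha)\big)^{-1}\ge\bar\alpha/2.$$
Finally,
$$P\ge\sqrt n-(\mathbb E\|\hat X\|^2)^{1/2}=\big(1-\sqrt{\bar R}-o(1)\big)\sqrt n\ge(\bar\alpha/4-o(1))\sqrt n.\qquad∎$$
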